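# Data-Dependent Risk Bounds for Learning under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent data, the Rademacher complexity of the training sample bounds the uniform gap between risk and empirical risk. Dagan, Daskalakis, Dikkala and Jayanti (2019) proved a Gaussian version of this inequality under a log-influence condition and left open whether Dobrushin's condition suffices. We show that the answer depends on the direction in which influences are summed. If every observation *exerts* a total influence of at most $\alpha<1$, the Rademacher inequality holds for every loss class, with a constant $O(1/(1-\alpha))$. If every observation *receives* a total influence of at most $\alpha$, it holds with an extra factor $\log n$. In that case a factor $\log n/\log\log n$ is necessary, and the Gaussian version is false as well. The proofs compare the data with the marginal laws of the individual observations.

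## 1 Introduction

Data collected on a network or a spatial domain are rarely independent, and they have no natural ordering along which they could mix. A standard model for such data is Dobrushin's condition, which allows all pairs of observations to interact provided that the interactions have a small sum.

This paper asks whether the symmetrization inequality
$$
\mathbb E\sup_{f\in\mathcal L}\big(L_n(f)-\hat L_n(f)\big)\le K\,\mathcal R_{\mathbf Z_n}(\mathcal L)\tag{1}
$$
holds in this model with a factor $K$ that depends neither on $n$ nor on the loss class $\mathcal L$. The right-hand side is the Rademacher complexity of the dependent sample itself. Unlike a VC-dimension, it adapts to the distribution. Unlike the complexity of an auxiliary independent sample, it has an empirical version that the learner can compute.

One motivation for this question is the ghost sample of Lauer (2023), whose coordinates are mutually independent copies of the individual observations. It reproduces the marginals of the data, and thus the risk, but not their joint law. The bounds stated in that paper for arbitrary dependence cannot hold: if $Z_1=\dots=Z_n$ is a fair bit, the empirical mean always misses its expectation by $1/2$. One reason is that exchanging observations with their ghosts alters the joint law. Our upper bounds use the construction to write expectations under the marginals. We use none of the theorems, and an inequality takes the place of the exchange.

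**Related work.** Rademacher bounds for dependent data have been obtained by blocking mixing sequences (Mohri and Rostamizadeh, 2009), by coloring dependency graphs (Usunier et al., 2006), and through sequential complexities (Rakhlin et al., 2015). These arguments do not give (1) when all pairs interact weakly.

The closest work is that of Dagan et al. (2019, Section 5). They bound the uniform gap by the Gaussian complexity of the dependent sample, assuming that a log-influence coefficient is below $1/2$. They report that they could not obtain such a bound under Dobrushin's condition, even for VC classes. Sharp rates for VC classes have since been established in arXiv:2612.24970. To our knowledge, the bound in terms of the sample's own complexity, for general classes, has remained open.

Several ingredients of our proofs are borrowed. The splitting of a class into a chaining part and a part without cancellation follows Talagrand (2021) and Bednorz and Martynek (2022). For independent data, multiscale covers of the second part are due to Park and Pham (2024). Our covers use fingerprints in the manner of Kleitman and Winston (1982), with a potential inspired by the random playouts of Rakhlin et al. (2012). We also use priors learned on a subsample (Ambroladze et al., 2006), stable selection by exponential weights (Bassily et al., 2016), and the revealing of coordinates in random order (Chen and Eldan, 2022).

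**Contribution.** We answer the question for both versions of Dobrushin's condition.

- Training points can be replaced by their ghosts, up to a constant factor, in any nonnegative statistic that is stable under deletions (Sect. 3).
- When the exerted influence is at most $\alpha<1$, inequality (1) holds with $K=O(1/(1-\alpha))$ and yields a data-dependent risk bound (Sect. 4). Compared with Dagan et al. (2019), the assumption is weaker and the Gaussian complexity is replaced by the smaller Rademacher complexity.
- When only the received influence is bounded, which is the version of the condition used by Dagan et al. (2019), their Gaussian bound fails by a factor of order $\sqrt{\log n}$. For fixed $\alpha$, the best $K$ in (1) lies between the orders $\log n/\log\log n$ and $\log n$ (Sect. 5).

Our numerical constants are large, and we do not claim that the dependence on $1-\alpha$ is optimal.

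## 2 Preliminaries

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Learning framework

Let $\mathbf Z_n=(Z_i)_{1\le i\le n}$ take values in a standard Borel space $\mathcal Z$. The indices $i$ are called *sites*. Let $\mathcal L$ be a countable class of measurable losses $f:\mathcal Z\to[0,B]$, with risks
$$
L_n(f)=\frac1n\sum_{i=1}^n\mathbb Ef(Z_i),\qquad \hat L_n(f)=\frac1n\sum_{i=1}^nf(Z_i).
$$
With independent uniform signs $\sigma_i$, define
$$
\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L)=\mathbb E\Big[\sup_{f\in\mathcal L}\frac1n\sum_{i=1}^n\sigma_if(Z_i)\,\Big|\,\mathbf Z_n\Big],\qquad \mathcal R_{\mathbf Z_n}(\mathcal L)=\mathbb E\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L).
$$
The Gaussian complexity $\mathfrak G_{\mathbf Z_n}(\mathcal L)$ is defined like $\mathcal R_{\mathbf Z_n}(\mathcal L)$, with standard normal variables in place of the signs.

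**Definition 1 (Influences).** Let $\pi_i(\cdot\mid z_{-i})$ be a version of the conditional law of $Z_i$ given the other observations. For $j\ne i$, let $M_{ij}$ be the supremum of the total variation distance between $\pi_i(\cdot\mid z_{-i})$ and $\pi_i(\cdot\mid z'_{-i})$ over all $z,z'$ that differ only at site $j$. Set $M_{ii}=0$ and
$$
\alpha_{\rm out}=\max_j\sum_iM_{ij},\qquad \alpha_{\rm in}=\max_i\sum_jM_{ij}.
$$

Both $\alpha_{\rm out}<1$ and $\alpha_{\rm in}<1$ are classical uniqueness conditions (Weitz, 2005). Log-influences are symmetric and dominate $M_{ij}$, so the log-influence assumption of Dagan et al. (2019) makes both coefficients smaller than $1/2$.

### 2.2 Basic tools

Write $\mathrm{osc}_i(\phi)$ for the largest change of $\phi$ caused by modifying its $i$th argument.

**Theorem 1 (Comparison theorem; Dobrushin, 1970; Föllmer, 1982).** *Let $\mu,\mu'$ be laws on a finite product, with single-site conditionals $\pi_i,\pi'_i$ that are everywhere within total variation distance $b_i$. Suppose that the influence matrix $M$ of $(\pi_i)$ has spectral radius below one. Then, for every bounded measurable $\phi$,*
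$$
|\mu(\phi)-\mu'(\phi)|\le\sum_i\mathrm{osc}_i(\phi)\Big(\sum_{r\ge0}M^rb\Big)_i .
$$

The next statement combines the theorem of Bednorz and Latała (2014) with the majorizing measure theorem (see Talagrand, 2021).

**Theorem 2 (Bernoulli processes).** *Let $\mathcal T\subset\mathbb R^d$ be finite and $b=\mathbb E\max_{v\in\mathcal T}\sum_i\sigma_iv_i$. There are sets $U_k\subset\mathbb R^d$, with $|U_0|=1$ and $|U_k|\le2^{2^k}$, such that every $v\in\mathcal T$ can be written as $v'+v''$ with*
$$
\|v'\|_1+\sum_{k\ge0}2^{k/2}\,\mathrm{dist}_2(v'',U_k)\le Cb .
$$

We also use the contraction principle (Ledoux and Talagrand, 1991): applying a 1-Lipschitz map to each coordinate does not increase $b$. In particular, dropping coordinates does not increase it.

## 3 Comparison with the ghost sample

We first reduce the problem to samples with very small influences. Fix $\kappa=1/160$.

**Definition 2 (Weak sample).** A sample $(Z_i)_{i\in V}$ is *weak* if the following holds almost surely for all $I\subset V$ and $j\in V\setminus I$. The conditional laws $\mu$ and $\mu'$ of $Z_{V\setminus(I\cup\{j\})}$, given $(Z_I,Z_j)$ and given $Z_I$ respectively, satisfy $|\mu(\phi)-\mu'(\phi)|\le\kappa$ whenever $\max_i\mathrm{osc}_i(\phi)\le1$.

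Conditionally on some of its observations, the rest of a weak sample is almost surely weak. The following is proved in App. A.

**Lemma 1 (Splitting).** *If $\alpha_{\rm out}<1$, then $\mathbf Z_n$ can be partitioned into at most $C/(1-\alpha_{\rm out})$ weak samples. If $\alpha_{\rm in}<1$, it can be partitioned into at most $C\log(2n)/(1-\alpha_{\rm in})$ weak samples.*

In Lemmas 2–4, 6 and 7, the sample $(Z_i)_{i\in V}$ is assumed to be weak. We identify $Z_i$ with the point $(i,Z_i)$ of $\Omega=V\times\mathcal Z$. The ghost sample consists of variables $Z'_i\sim Z_i$ that are independent of each other and of everything else. For a function $g$ on $\Omega$, set
$$
N(g)=\sum_{i\in V}g(Z_i),\qquad \lambda(g)=\mathbb E\sum_{i\in V}g(Z'_i)=\mathbb EN(g).
$$
A single function concentrates as it would on the ghost sample (proof in App. B).

**Lemma 2 (Bernstein inequality).** *If $|g|\le1/16$, then $\mathbb Ee^{N(g)}\le e^{\lambda(g)+16\lambda(g^2)}$.*

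We now turn to functions chosen from the data. A *configuration* is a set $S\subset\Omega$ with at most one point per site. We write $S(g)=\sum_{y\in S}g(y)$, $S(Q)=|S\cap Q|$ and $S-y=S\setminus\{y\}$. A *$p$-subsample* keeps each point independently with probability $p$. The next lemma, proved in App. C, takes the place of the exchange between training and ghost points.

**Lemma 3 (Ghost replacement).** *Let $h,w\ge0$ be bounded measurable functions such that*
$$
h(x,S)\le20\,h(x,S-y)+w(y,S)\tag{2}
$$
*for all $x\in\Omega$, all configurations $S$ and all $y\in S$. If $S$ is a $p$-subsample of $(Z_i)_{i\in V}$ with $0<p\le1/2$, then*
$$
\mathbb E\sum_{y\in S}h(y,S)\le80\Big(p\,\mathbb E\sum_{i\in V}h(Z'_i,S)+\mathbb E\sum_{y\in S}w(y,S)\Big).
$$

It implies an Occam bound in which the prior may be learned from the data.

**Lemma 4 (Subsample priors).** *Let $\mathcal Q$ be a finite family of measurable subsets of $\Omega$, and consider any randomized procedure that maps configurations to $\mathcal Q$. Let $u(Q,S)$ be the probability that it outputs $Q$ when run on a $\frac12$-subsample of $S$. Let $S$ be a $\frac12$-subsample of $(Z_i)_{i\in V}$ and $a=640$. Then every random $\hat Q\in\mathcal Q$, however it depends on $S$, satisfies*
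$$
\mathbb ES(\hat Q)\le a\,\mathbb E\Big[\lambda(\hat Q)+2\log\frac1{u(\hat Q,S)}\Big].
$$

*Proof.* Let $S'$ be the subsample given to the procedure. Since $u(Q,S-y)$ is the probability of the output $Q$ given $y\notin S'$, we have $u(Q,S-y)\le2u(Q,S)$.

Call $y\in S$ *pivotal* for $Q$ if $u(Q,S-y)<u(Q,S)/2$. Given the output $Q$, a pivotal point is missing from $S'$ with probability less than $1/4$. The conditional law of $S'$ has relative entropy at most $\log(1/u(Q,S))$ with respect to its unconditional product law. By superadditivity and Pinsker's inequality, there are at most $8\log(1/u(Q,S))$ pivotal points.

Define probabilities on $\mathcal Q$, with normalizing constant $\Gamma(S)$, by
$$
\gamma(Q\mid S)=u(Q,S)^2e^{S(Q)/a-\lambda(Q)}/\Gamma(S).
$$
We have $\Gamma(S-y)\le4\Gamma(S)$. Hence $\gamma(Q\mid S)\le16e^{1/a}\gamma(Q\mid S-y)$ unless $y$ is pivotal for $Q$. Thus (2) holds for
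$$
h(x,S)=\sum_Q\gamma(Q\mid S)\mathbf 1_Q(x),\qquad w(y,S)=\sum_Q\gamma(Q\mid S)\mathbf 1\{y\text{ pivotal for }Q\}.
$$
Lemma 3 then shows that
$$
Y=\sum_Q\gamma(Q\mid S)\Big[\frac{S(Q)}a-\lambda(Q)-\log\frac1{u(Q,S)}\Big]
$$
has $\mathbb EY\le0$. Finally,
$$
\frac{S(\hat Q)}a-\lambda(\hat Q)-2\log\frac1{u(\hat Q,S)}\le\log\Gamma(S)=Y-\mathrm{KL}(\gamma\,\|\,u)\le Y.\qquad\square
$$

## 4 Rademacher complexity-based bounds

A class of measurable functions on $\Omega$ is *simple* if it is finite and its members take finitely many values. For such a class, write $R(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_{i\in V}\sigma_if(Z_i)$. A *scale* is a number $t\in\{2^k:k\in\mathbb Z\}$, and we set
$$
\varphi_t(x)=\min(x^2/t^2,1),\qquad d_t(v,v')=\sum_i\varphi_t(v_i-v'_i).
$$
We use Theorem 2 through the following consequence (App. D).

**Lemma 5 (Quantization).** *Let $\mathcal T$ and $b$ be as in Theorem 2. There are maps $c_t:\mathcal T\to\mathbb R^d$ and discrete probability measures $m_t$ on $\mathbb R^d$ such that, for all $v\in\mathcal T$,*
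$$
\sum_tt\Big[d_t(v,c_t(v))+\log\frac1{m_t(c_t(v))}\Big]\le Cb .
$$

The main step concerns nonnegative functions with a small mean. Dependence may create clusters of points on which such a function is large. The next lemma shows that the Rademacher complexity always detects this (App. E).

**Lemma 6 (Nonnegative classes).** *For every simple class $\mathcal G$ of nonnegative functions,*
$$
\mathbb E\max_{g\in\mathcal G}N(g)\le C\Big(R(\mathcal G)+\max_{g\in\mathcal G}\lambda(g)\Big).
$$

General classes are reduced to this case by chaining, with distances that involve only the marginals (App. F).

**Lemma 7 (Decomposition).** *For every simple class $\mathcal F$ and $\eta>0$, there is a simple class $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$ such that each of*
$$
\max_f\lambda(|f-\bar f|),\qquad \mathbb E\max_f\,(\lambda-N)(\bar f),\qquad R(\bar{\mathcal F})
$$
*is at most $CR(\mathcal F)+\eta$.*

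We can now prove the main result.

**Theorem 3 (Symmetrization under Dobrushin's condition).** *If $\alpha_{\rm out}\le\alpha<1$, then, for every loss class $\mathcal L$,*
$$
\mathbb E\sup_{f\in\mathcal L}\big(L_n(f)-\hat L_n(f)\big)\le\frac C{1-\alpha}\,\mathcal R_{\mathbf Z_n}(\mathcal L).
$$
*The same bound holds for $\hat L_n-L_n$.*

*Proof.* Take first a weak sample and a simple class $\mathcal F$. Let $\mathcal G=\{|f-\bar f|:f\in\mathcal F\}$, with $\bar f$ from Lemma 7. By contraction, $R(\mathcal G)\le R(\mathcal F)+R(\bar{\mathcal F})$. Moreover,
$$
(\lambda-N)(f)\le(\lambda-N)(\bar f)+\lambda(|f-\bar f|)+N(|f-\bar f|).
$$
Lemmas 6 and 7, with $\eta\to0$, give a universal $C_0$ such that
$$
\mathbb E\sup_{f\in\mathcal F}\,(\lambda-N)(f)\le C_0R(\mathcal F).\tag{3}
$$
By rounding and monotone convergence, (3) extends to countable uniformly bounded classes.

Now sum (3) over the weak samples of Lemma 1. Each of them has $R(\mathcal L)\le n\mathcal R_{\mathbf Z_n}(\mathcal L)$, which proves the bound. For the opposite deviation, replace $f$ by $B-f$. $\square$

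The ghost sample does not appear in the conclusion, so the bound has an empirical version.

**Corollary 1 (Data-dependent risk bound).** *If $\alpha_{\rm out}\le\alpha<1$ and $\delta\in(0,1)$, then, with probability at least $1-\delta$,*
$$
\forall f\in\mathcal L,\qquad L_n(f)\le\hat L_n(f)+\frac C{1-\alpha}\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L)+CB\sqrt{\frac{\log(1/\delta)}{(1-\alpha)n}} .
$$

*Proof.* Let $V_1,\dots,V_q$ be the partition of Lemma 1, and set
$$
\phi_k=\sup_f\sum_{i\in V_k}\big(\mathbb Ef(Z_i)-f(Z_i)\big)-C_0\,\mathbb E_\sigma\sup_f\sum_{i\in V_k}\sigma_if(Z_i).
$$
Then $\mathbb E\phi_k\le0$ by (3), and $\mathrm{osc}_i(\phi_k)\le(1+C_0)B$. By Definition 2, the increments of the Doob martingale of $\phi_k$ are at most $(1+\kappa)(1+C_0)B$ in absolute value. Hence $\phi_k-\mathbb E\phi_k$ is sub-Gaussian with parameter $CB\sqrt{|V_k|}$.

By Hölder's inequality, these parameters are subadditive for arbitrarily dependent summands. Thus $\sum_k\phi_k\le CB\sqrt{qn\log(1/\delta)}$ with probability at least $1-\delta$. It remains to bound each of the $q$ Rademacher terms by $n\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L)$. $\square$

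**Example 1 (Kernel margin classifiers).** Consider the ramp loss with margin $\gamma$ over the ball of radius $\Lambda$ in a Hilbert space with reproducing kernel $k$. For any fixed inputs $X_1,\dots,X_n$, the computation of Bartlett and Mendelson (2002) gives $\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L)\le\Lambda\sqrt{\sum_ik(X_i,X_i)}/(\gamma n)$. This estimate, like any other that holds for a fixed sample, can be inserted in Corollary 1.

**Example 2 (The ghost complexity can be larger).** Draw $n$ items without replacement among $4n$, so that $\alpha_{\rm out}\le1/3$. Let $\mathcal L$ consist of the indicators of single items. Then $\hat{\mathcal R}_{\mathbf Z_n}(\mathcal L)\le1/n$, and Theorem 3 gives the correct order $1/n$ for $\sup_f(\hat L_n-L_n)$. The ghost sample is drawn with replacement. By the usual balls-and-bins estimate, its Rademacher complexity has the larger order $\log n/(n\log\log n)$.

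## 5 Bounds in terms of the received influence

The condition $\alpha_{\rm in}<1$ allows a single observation to reveal a great deal about many others. This is enough to break symmetrization.

**Theorem 4 (Received influence).** *Let $\alpha\in(0,1)$.*

*(a) If $\alpha_{\rm in}\le\alpha$, then (1) holds for every loss class with $K=C\log(2n)/(1-\alpha)$.*

*(b) For infinitely many $n$, there are a sample on a finite space, with identical marginals and $\alpha_{\rm in}\le\alpha$, and a finite class of $[0,1]$-valued losses such that*
$$
\mathbb E\sup_{f\in\mathcal L}\big(L_n(f)-\hat L_n(f)\big)\ge c\alpha\frac{\log n}n,\qquad \mathcal R_{\mathbf Z_n}(\mathcal L)\le C\frac{\log\log n}n,\qquad \mathfrak G_{\mathbf Z_n}(\mathcal L)\le C\frac{\sqrt{\log n}}n .
$$

Part (a) follows by summing (3) over the second partition of Lemma 1. Part (b) is proved in App. G. It shows that the Gaussian complexity bound of Dagan et al. (2019) does not extend to their version of Dobrushin's condition, however small the coefficient.

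## 6 Conclusions

The Rademacher complexity of the observed sample controls the uniform gap, up to a constant, as soon as every observation exerts a total influence bounded away from one. When only the received influence is bounded, a nearly logarithmic loss is unavoidable. Two quantitative questions remain: the best dependence on $1-\alpha$ in Theorem 3, and the factor $\log\log n$ between the two parts of Theorem 4.

## A Proof of Lemma 1

Let $\alpha<1$ be the coefficient under consideration, $K=1/(1-\alpha)$, and $D=\sum_{r\ge1}M^r$. Apply Theorem 1 to the conditional laws given $Z_I$ and two values of $Z_j$, with $b_i=M_{ij}$, and average over the second value. This shows that $(Z_i)_{i\in V}$ is weak whenever
$$
\sum_{i\in V\setminus\{j\}}D_{ij}\le\kappa\qquad\text{for all }j\in V.\tag{4}
$$

Suppose that $\alpha=\alpha_{\rm out}$, so that the column sums of $D$ are less than $K$. We use a coloring argument of Girão et al. (2017). The case of one site is trivial. Otherwise, set the diagonal of $D$ to zero and increase the other entries until they are all positive and every column sums to $K$. By the Perron–Frobenius theorem, $Dv=Kv$ for some positive vector $v$.

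Give the pair $\{i,j\}$ the weight $D_{ij}v_j+D_{ji}v_i$. The total weight at site $j$ is then $2Kv_j$. Color the sites with $q=\lceil2K/\kappa\rceil$ colors so as to minimize the weight of the monochromatic pairs. Since recoloring $j$ cannot lower this weight, the monochromatic weight at $j$ is at most $2Kv_j/q\le\kappa v_j$. Each color class therefore satisfies (4).

Suppose now that $\alpha=\alpha_{\rm in}$, so that the row sums of $D$ are less than $K$. In any set $W$ of sites, at least half of the $j\in W$ satisfy $\sum_{i\in W}D_{ij}<2K$. Color these sites as above with $\lceil4K/\kappa\rceil$ new colors, and repeat with the remaining sites. There are at most $1+\log_2n$ rounds. $\square$

## B Proof of Lemma 2

Let $P_j$ be the law of $Z_j$ and $P_{ji}$ that of $(Z_j,Z_i)$. For a point $y$ at site $j$, define the signed measure
$$
\rho_y=\sum_{i\ne j}\big(\mathrm{Law}(Z_i\mid Z_j=y)-P_i\big)
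$$
on $\Omega$. Its positive and negative parts satisfy
$$
\rho_y^\pm(\Omega)\le\kappa,\qquad \int\lambda(dy)\,\rho_y^\pm\le\kappa\lambda.\tag{5}
$$
The first bound is Definition 2 applied to sums of indicators of single coordinates. We set $\rho_y=0$ on the null set where it fails. For the second bound, note that
$$
\lambda(dy)\rho_y(dx)=\sum_{i\ne j}(P_{ji}-P_j\otimes P_i)(dy,dx)
$$
is symmetric in $(x,y)$. Its positive and negative parts are then symmetric too, so the second bound follows from the first.

We prove the lemma by induction on $|V|$, the empty case being trivial. Let $G=g+16g^2$, so that $|G|\le2|g|$. For any $j$, conditioning on $Z_j$ and using the induction hypothesis gives
$$
\mathbb Ee^{N(g)}\le e^{\lambda(G)}\,\mathbb Ee^{Y_j},\qquad Y_j=g(Z_j)-P_j(G)+\rho_{Z_j}(G).
$$
Here $|Y_j|\le1$ and $\mathbb EY_j=-16P_j(g^2)$. By the Cauchy–Schwarz inequality and (5),
$$
\sum_j\mathbb EY_j^2\le3\big[\lambda(g^2)+\lambda(G^2)+4\kappa^2\lambda(G^2)\big]\le16\lambda(g^2).
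$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\sum_j(\mathbb Ee^{Y_j}-1)\le0$. Some $j$ thus has $\mathbb Ee^{Y_j}\le1$. $\square$

## C Proof of Lemma 3

We show by induction on $m$ that the lemma holds, for all weak samples and all $p$, when $h(\cdot,S)=0$ for $|S|>m$. For $m=0$ the left-hand side vanishes, and $m=|V|$ is the general case.

Let $m\ge1$ and $\bar h(x,S)=h(x,S)\mathbf 1\{|S|\le m-1\}$. This function also satisfies (2). Give the sites independent arrival times $\tau_i$, uniform on $[0,1]$, and let $S_s=\{Z_i:\tau_i\le s\}$ and $S=S_p$. For $s\le p$, define
$$
\nu_s=\sum_{i:\tau_i>s}\mathrm{Law}(Z_i\mid S_s),\qquad G(s)=\mathbb E\,\nu_s\big(\bar h(\cdot,S)\big),\qquad W=\mathbb E\sum_{y\in S}w(y,S).
$$
The function $G$ interpolates between ghost points and training points:
$$
G(0)\le\mathbb E\sum_ih(Z'_i,S),\qquad G(p)=\mathbb E\sum_{i:\tau_i>p}\bar h(Z_i,S).
$$
For $y\in S$, we have $h(y,S)\le20\bar h(y,S-y)+w(y,S)$. Therefore
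$$
\mathbb E\sum_{y\in S}h(y,S)\le\frac{20p}{1-p}G(p)+W\le40\big(pG(p)+W\big).\tag{6}
$$

It remains to bound $G(p)$. Let $\rho_{r,y}$ be the signed measure of App. B for the conditional law, given $S_r$, of the observations that have not arrived by time $r$. The measure $\nu_r$ changes only at arrivals, and the arrival of $y$ at time $r$ increases it by at most $\rho^+_{r-,y}$.

The law of $(S_{r-},Z_j,S)$ given $\tau_j=r$ equals that of $(S_r,Z_j,S)$ given $r<\tau_j\le p$. Summing over the sites gives
$$
G(s)\le G(0)+\int_0^s\frac1{p-r}\,\mathbb E\sum_{y\in S\setminus S_r}\rho^+_{r,y}\big(\bar h(\cdot,S)\big)\,dr.\tag{7}
$$

Condition on $S_r$. Then $S\setminus S_r$ is a $p'$-subsample of a weak sample with mean measure $\nu_r$, where $p'=(p-r)/(1-r)\le1/2$. Consider
$$
h'(y,S')=\rho^+_{r,y}\big(\bar h(\cdot,S_r\cup S')\big).
$$
This function vanishes for $|S'|>m-1$. By the first bound in (5), it satisfies (2) with the error term $\kappa w(\cdot,S_r\cup S')$. By the second bound in (5),
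$$
\nu_r\big(h'(\cdot,S')\big)\le\kappa\,\nu_r\big(\bar h(\cdot,S_r\cup S')\big).
$$
We also have $\mathbb E\sum_{y\in S\setminus S_r}w(y,S)=W(p-r)/p$. The induction hypothesis thus bounds the integrand of (7) by
$$
80\kappa\Big(\frac{G(r)}{1-r}+\frac Wp\Big)\le G(r)+\frac Wp .
$$
Gronwall's lemma yields $pG(p)+W\le e^{1/2}(pG(0)+W)$. Together with (6), this completes the induction. $\square$

## D Proof of Lemma 5

If $b=0$, then $\mathcal T$ is a single point and the claim is trivial. Otherwise, write $v=v'+v''$ as in Theorem 2 and let $e_k=\mathrm{dist}_2(v'',U_k)$. For any vector $z$,
$$
d_t(v,z)\le2d_t(v',0)+2\|v''-z\|_2^2/t^2 .
$$
Since $\sum_tt\varphi_t(x)\le4|x|$, the first term contributes at most $8\|v'\|_1\le Cb$ in total.

For $t\ge b$, let $c_t(v)$ be the element of $U_0$ and let $m_t$ be the point mass there. These scales contribute at most $\sum_{t\ge b}2e_0^2/t\le Cb$.

For $t<b$, let $k(t)$ be the least $k$ with $e_k\le t2^{k/2}$. Let $c_t(v)$ be a point of $U_{k(t)}$ nearest to $v''$, and let $m_t=\sum_k2^{-k-1}\mathrm{Unif}(U_k)$. Scale $t$ then contributes at most $4t2^{k(t)}$. If $k(t)=k\ge1$, then $t<e_{k-1}2^{-(k-1)/2}$. Hence
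$$
\sum_{t<b}t2^{k(t)}\le2b+4\sum_{k\ge0}2^{k/2}e_k\le Cb.\qquad\square
$$

## E Proof of Lemma 6

Let $\Theta=R(\mathcal G)+\max_g\lambda(g)$. We choose a nearly maximal function from a subsample. We then cover its level sets by sets of small measure that can be guessed from a subsample, and apply Lemma 4 to these sets.

Partition $\Omega$ into finitely many *cells*, each contained in one site, on which all $g\in\mathcal G$ are constant. Cells of measure zero are ignored. We use a finite range of scales such that every positive value of every $g$ lies in some interval $[2t,4t)$.

**Step 1: a nearly maximal function.** Let $S$ be a $\frac12$-subsample of the data and $S_1$ a $\frac14$-subsample of $S$. Let $\hat g$ maximize $S_1(g)$, with a fixed rule for ties. Symmetrizing the independent indicators that define $S_1$ gives $\mathbb E\max_g(4S_1(g)-S(g))\le4R(\mathcal G)$. By Jensen's inequality,
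$$
\tfrac12\mathbb E\max_gN(g)\le4\,\mathbb ES_1(\hat g)\le\mathbb ES(\hat g)+4\Theta .
$$
It thus suffices to show that $\mathbb ES(\hat g)\le C\Theta$.

Given $S$, apply Lemma 5 to the restrictions of $\mathcal G$ to $S$. Let $c_t\in\mathbb R^S$ be the quantized version of $\hat g$, and set $e_t=d_t(\hat g,c_t)+\log(1/m_t(c_t))$. Then
$$
\mathbb E\sum_tte_t\le C\Theta.\tag{8}
$$

**Step 2: a potential.** Let $(\tilde Z_i)$ have the same joint law as $(Z_i)$. Let the $\xi_i$ be independent, equal to $\pm1$ with probability $1/16$ each and to $0$ otherwise. For a set $T$ of pairs (cell, scale) and a set $A$ of cells, define
$$
H_{T,A}(g)=\sum_{(x,t)\in T}t\,\mathbf 1\{g(x)\ge t\}+\lambda(g\mathbf 1_A)+\sum_i\xi_i\,(g\mathbf 1_A)(\tilde Z_i),
$$
and $\psi(T,A)=\mathbb E\max_gH_{T,A}(g)$. For $x\in A$, define the gain
$$
\Gamma_t(x)=\psi(T\cup\{(x,t)\},A-x)-\psi(T,A-x).
$$
We claim that
$$
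\psi(T,A)-\psi(T,A-x)\ge\frac{\lambda(x)}{16}\Big(\Gamma_t(x)-\frac t4\Big)_+ .\tag{9}
$$

Let $i$ be the site of $x$, let $F$ be the event $\{\tilde Z_i\in x\}$, and let $H=H_{T,A-x}$. The random function
$$
\phi(s)=\max_g[H(g)+sg(x)]-\max_gH(g)
$$
is convex and nondecreasing. Write $\phi(s)=\zeta s+\beta(s)$, where $\zeta=\phi'(0+)\ge0$. Then $\beta$ is nonnegative, and nondecreasing on $[0,\infty)$. On $F$, which has probability $\lambda(x)$, the function $\phi$ does not depend on $\xi_i$. Hence
$$
\psi(T,A)-\psi(T,A-x)=\mathbb E\phi\big(\lambda(x)+\xi_i\mathbf 1_F\big)\ge\lambda(x)\mathbb E\zeta+\frac{\lambda(x)}{16}\mathbb E[\beta(1)\mid F].
$$
On the other hand,
$$
\Gamma_t(x)\le\mathbb E\min(t,\phi(1))\le\mathbb E\zeta+\mathbb E\min(t,\beta(1)).
$$
Setting $\xi_i=0$ changes the last expectation by at most $t/8$. It makes the integrand a function of the other sites only, and it changes nothing on $F$. Conditioning on $F$ then changes the expectation by at most $\kappa t$, by Definition 2. Thus $\Gamma_t(x)\le\mathbb E\zeta+\mathbb E[\beta(1)\mid F]+t/4$, which proves (9).

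**Step 3: the covering sets.** A *sweep* at scale $t$ repeatedly deletes from $A$ the first cell, in a fixed order, with $\Gamma_t(x)\ge t/2$. The gains are recomputed after each deletion, and the sweep stops when no such cell is left.

Start with $T=\emptyset$ and with all cells in $A$. For each scale $t$, from the largest to the smallest, proceed as follows.

1. Sweep.
2. Go through the points $y\in S$ with $c_t(y)\ge3t/2$, in the order of their sites. If the cell $x$ of $y$ is still in $A$, *ask* whether $\hat g(y)\ge t$. If so, add $(x,t)$ to $T$, delete $x$ from $A$, and sweep again.

At the end of scale $t$, let $T_t$ be the current set $T$ and let $Q_t$ be the union of all cells deleted by sweeps so far. The set $Q_t$ is a deterministic function of $T_t$, since the sweeps can be replayed from $T_t$ alone.

Consider the quantity $\psi(T,A)-\sum_{(x,t)\in T}t$. It is initially at most $\Theta$. It stays nonnegative, as one sees by evaluating $H_{T,A}$ at the realized function $\hat g$. By (9), a deletion in a sweep lowers it by at least $t\lambda(x)/64$. An addition to $T$ lowers it by at least $t/2$, because $\Gamma_t(x)<t/2$ after a sweep and deleting $x$ does not raise $\psi$. Since $\sum_{t\le s}t\le2s$, we obtain
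$$
\sum_tt\big(|T_t|+\lambda(Q_t)\big)\le128\,\Theta.\tag{10}
$$

A point $y\in S$ with $\hat g(y)\ge2t$ lies in $Q_t$, or lies in a cell of $T_t$, or has $c_t(y)<3t/2$. There are at most $4e_t$ points of the last kind, and each cell contains at most one point of $S$. Therefore
$$
S(\hat g)\le4\sum_tt\big(S(Q_t)+|T_t|+4e_t\big).\tag{11}
$$

**Step 4: guessing the covering sets.** Given $S$, the set $T_t$ is determined by $(c_s)_{s\ge t}$ and the answers to the questions asked so far. There are $|T_t|$ positive answers, and at most $4e_s$ negative answers at scale $s$. For fixed $(c_s)$, the possible answer strings form a prefix-free code. The conditional Shannon entropy of $T_t$ thus satisfies
$$
\mathrm{Ent}(T_t\mid S)\le\mathbb E\Big[|T_t|+4\sum_{s\ge t}e_s\Big].\tag{12}
$$

Fix $t$ and let $\varepsilon=1/(128a)$. We apply Lemma 4 to the following procedure with input $S'$.

1. Take a $\frac12$-subsample $S_1$ of $S'$ and compute $\hat g$ from it.
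2. For each $y\in S'$ and each scale $s\ge t$ with $\hat g(y)\ge s$, select the pair (cell of $y$, $s$) independently with probability $\varepsilon$.
3. Replay the sweeps from the selected pairs and output the resulting set. If the replay is impossible, output $\emptyset$.

When $S'$ is a $\frac12$-subsample of $S$, the set $S_1$ has the same law as in Step 1. Given $(S,S_1)$, each point of $S\setminus S_1$ lies in $S'$ independently with probability $1/3$. The procedure therefore selects exactly $T_t$ with conditional probability at least $e^{-J_t}$, where
$$
J_t=|T_t|\log\frac3\varepsilon+2\varepsilon K_t,\qquad K_t=\sum_{s\ge t}|\{y\in S:\hat g(y)\ge s\}|.
$$
On the event $\{T_t=T\}$, it follows that
$$
u(Q_t,S)\ge P(T_t=T\mid S)\;\mathbb E[e^{-J_t}\mid S,\,T_t=T].
$$
By Jensen's inequality and Lemma 4,
$$
\mathbb ES(Q_t)\le a\,\mathbb E\lambda(Q_t)+2a\big(\mathrm{Ent}(T_t\mid S)+\mathbb EJ_t\big).
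$$
Insert this in (11), and use (8), (10), (12) and $\sum_ttK_t\le4S(\hat g)$. We get
$$
\mathbb ES(\hat g)\le C\Theta+64a\varepsilon\,\mathbb ES(\hat g)=C\Theta+\tfrac12\mathbb ES(\hat g).\qquad\square
$$

## F Proof of Lemma 7

We use the scales in a range $[t_-,t_+]$ with $t_+\ge\max_f\|f\|_\infty$. Write $o(1)$ for terms that vanish as $t_-\to0$ and $t_+\to\infty$. For a probability measure $m$ on $\mathcal F$, set
$$
D_t(f,f')=\lambda\big(\varphi_t(f-f')\big),\qquad \chi_t(f,m)=-\log\sum_{f'}m(f')e^{-D_t(f,f')/64}.
$$

**Step 1: a prior.** Let $d_t(f,f')=N(\varphi_t(f-f'))$. Lemma 2, applied to $-\varphi_t(f-f')/32$, gives $\mathbb Ee^{-d_t}\le\mathbb Ee^{-d_t/32}\le e^{-D_t/64}$. By Jensen's inequality,
$$
\chi_t(f,m)\le\mathbb E\Big[-\log\sum_{f'}m(f')e^{-d_t(f,f')}\Big].
$$
Fix the sample and apply Lemma 5 to the restrictions of $\mathcal F$ to it. Keep in the sum only those $f'$ with $c_t(f')=c_t(f)$. They satisfy $d_t(f,f')\le2d_t(f,c_t(f))+2d_t(f',c_t(f'))$.

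By Jensen's inequality within this group, the average of the bracket over $f\sim m$ is at most the entropy of $c_t(f)$ plus four times the average of $d_t(f,c_t(f))$. That entropy is at most the average of $\log(1/m_t(c_t(f)))$. Consequently,
$$
\sum_fm(f)\sum_tt\,\chi_t(f,m)\le CR(\mathcal F)\qquad\text{for every }m.
$$
The function $\chi_t(f,\cdot)$ is convex and continuous. The minimax theorem thus provides one $m$ such that, writing $\chi_t(f)=\chi_t(f,m)$,
$$
\max_f\sum_tt\,\chi_t(f)\le CR(\mathcal F).\tag{13}
$$

**Step 2: a clipped chain.** For a given $f$, draw functions $f^t$ independently from the laws $\mu_t^f\propto e^{-D_t(f,\cdot)/64}m$. Write $\mathbb E_f$ for the corresponding expectation. Then
$$
\tfrac1{64}\mathbb E_fD_t(f,f^t)+\mathrm{KL}(\mu_t^f\,\|\,m)=\chi_t(f).\tag{14}
$$
Set $f^{2t_+}=g_{2t_+}=0$. For decreasing $t$, let $\Delta_t$ be $f^t-g_{2t}$ clipped to $[-3t,3t]$, and let $g_t=g_{2t}+\Delta_t$. Define $\bar f=\mathbb E_fg_{t_-}$.

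At a point where $|f^s-f|\le s$ for all $s\ge t$, no clipping has occurred and $g_t=f^t$. At any other point, $\varphi_s(f^s-f)=1$ for some $s\ge t$. In both cases,
$$
\Delta_t^2/t^2\le9\sum_{t\le s\le2t_+}\varphi_s(f^s-f).\tag{15}
$$
If $s$ is the largest scale with $|f^s-f|>s$ at a given point, then $|f-g_{t_-}|\le2s+6s$ there. If there is no such scale, then $|f-g_{t_-}|\le t_-$. By (13) and (14),
$$
\lambda(|f-\bar f|)\le|V|t_-+8\sum_ss\,\mathbb E_fD_s(f,f^s)\le CR(\mathcal F)+o(1).
$$

**Step 3: the two suprema.** Let $X(g)$ denote either $(\lambda-N)(g)$ or $\sum_i\sigma_ig(Z_i)$. In both cases, Lemma 2 gives $\mathbb Ee^{X(g)}\le e^{16\lambda(g^2)}$ for $|g|\le1/16$. In the second case, apply it after the bound $\mathbb Ee^{X(g)}\le\mathbb Ee^{N(g^2/2)}$.

The function $h_t=\Delta_t/(48t)$ depends only on $(f^s)_{t\le s\le t_+}$, and $|h_t|\le1/16$. Let $W_t$ be the average of $e^{X(h_t)-16\lambda(h_t^2)}$ when these $f^s$ are drawn independently from $m$. Then $W_t$ does not depend on $f$, and $\mathbb E\log W_t\le0$. By the Donsker–Varadhan inequality, (14) and (15),
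$$
\mathbb E_fX(h_t)\le\log W_t+C\sum_{t\le s\le t_+}\chi_s(f)+CD_{2t_+}(f,0).
$$
Multiply by $48t$ and sum over the scales. Since $t_+D_{2t_+}(f,0)=o(1)$, inequality (13) gives $\mathbb E\max_fX(\bar f)\le CR(\mathcal F)+o(1)$. $\square$

## G Proof of Theorem 4(b)

Let $\varepsilon=\alpha/10$ and $L\ge2$, and let $H$ be a large multiple of $8$.

**Keys.** Take a rooted tree with depths $0,\dots,L-1$, in which each internal node has $16$ children grouped in $8$ pairs. Give each node an independent label, uniform on $\{1,\dots,H\}$. Its residue modulo $8$ points to one pair of children.

The *key* of a node consists of the node, its label and, unless the node is a leaf, the keys of the two children it points to. A key thus contains $2^h$ *subkeys* at relative depth $h$, and it is a subkey of itself. The keys arising from the drawn labels are called *true*.

**The sample.** To depth $j$ we assign $n_j=2\cdot4^{L+j}$ sites, which is at least twice the number $16^j$ of nodes at that depth. Then $n=\sum_jn_j$ lies between $16^L/2$ and $16^L$. Set $\theta_j=\varepsilon/n_j$.

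Independently of the labels and across depths, draw a partial matching between the sites and the nodes of depth $j$, with probability proportional to $\theta_j^{\text{size}}$. A matched site displays the true key of its node, and the other sites are blank. At least $n_j/2$ sites are always blank, so $P(v\text{ matched})\ge\frac\varepsilon2P(v\text{ unmatched})$ for every node $v$. Each node is therefore matched with probability at least $\varepsilon/3$.

We equalize the marginals with ghosts. Each observation $Z_i$ has $L$ slots. For a site of depth $j$, slot $j$ holds its display. Every other slot $l$ holds an independent copy of the display of a site of depth $l$. All the $Z_i$ then have the same law, and the ghost slots play no role in the influences.

**Influences.** Given the other displays, the display of a site of depth $j$ is generated as follows.

1. Choose the blank with weight $1$, or a node of depth $j$ that is not displayed elsewhere with weight $\theta_j$.
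2. If a node was chosen, visit it. If another display contains a subkey at the visited node, copy that subkey from the first such site. Otherwise, draw a fresh label and, unless the node is a leaf, visit the two children it points to in the same way.

This rule also defines a kernel on inconsistent configurations. Each node is chosen in the first step with probability at most $\theta_j$.

Change another site, of depth $l$, from blank to a key $K$ rooted at a node $v$. The first step is affected only if $l=j$, and then by at most $\theta_j$ in total variation. With the same fresh labels, the second step is affected only if it visits a node of $K$.

- If $l\le j$, the chosen node must be one of the $2^{j-l}$ nodes of $K$ at depth $j$.
- If $l>j$, the chosen node must be the ancestor of $v$, and $l-j$ fresh labels must point towards $v$.

A change between two keys can be made through the blank. The influence is thus at most $4\theta_j2^{j-l}$ for $l\le j$, and at most $2\theta_j8^{j-l}$ for $l>j$. Since $n_l\theta_j=\varepsilon4^{l-j}$,
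$$
\alpha_{\rm in}\le4\varepsilon\sum_{h\ge0}2^{-h}+2\varepsilon\sum_{h\ge1}2^{-h}=10\varepsilon=\alpha .
$$

**The class and its gap.** For every possible key $K$ at the root, define
$$
f_K(z)=\frac12\sum_{j=0}^{L-1}2^{-j}\,\mathbf 1\{\text{slot }j\text{ of }z\text{ is a subkey of }K\}\in[0,1],
$$
and let $\mathcal L$ consist of the losses $1-f_K$. We have $\mathbb Ef_K(Z_i)\le1/H$ for every fixed $K$. The true key of the root has $2^j$ subkeys at depth $j$, each displayed with probability at least $\varepsilon/3$. Hence
$$
\mathbb E\sup_{f\in\mathcal L}\big(L_n(f)-\hat L_n(f)\big)\ge\frac{\varepsilon L}{6n}-\frac1H .
$$

**The complexities.** Let the $\xi_i$ be independent signs or independent standard normal variables. The complexities of $\mathcal L$ equal those of $\{f_K\}$. For a node $v$, set
$$
Y_v=\sum_{h\ge0}2^{-h}\sum_{i\in I(v,h)}\xi_i ,
$$
where $I(v,h)$ is the set of sites that display a subkey, at relative depth $h$, of the true key of $v$. Note that $|I(v,h)|\le2^h$.

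For any $K$, the maximal true subkeys of $K$ form an antichain in a binary tree, so their weights $2^{-\text{depth}}$ sum to at most one. The displays therefore contribute at most $\max_v|Y_v|$ to $\sum_i\xi_if_K(Z_i)$.

With probability tending to one as $H\to\infty$, no two ghost keys share a label. The ghost keys contained in any $K$ then form an antichain too, and they contribute at most $\max_i|\xi_i|$. For $H$ large enough, we thus have
$$
\mathbb E\max_K\sum_i\xi_if_K(Z_i)\le\mathbb E\max_v|Y_v|+\mathbb E\max_i|\xi_i|+1 .
$$
There are at most $16^L$ nodes and at most $16^L$ sites.

In the Gaussian case, each $Y_v$ is conditionally normal with variance at most $2$. The right-hand side is then at most $C\sqrt L$.

In the Rademacher case, the terms with $h<\log_2L$ contribute at most $1+\log_2L$ to $|Y_v|$. The remaining sum is conditionally sub-Gaussian with variance parameter at most $2/L$, so the expected maximum of its absolute value over $v$ is at most $C$. The right-hand side is then at most $C\log L$.

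Since $L$ is of order $\log n$, taking $H$ large proves the three bounds. $\square$
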